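# Non-Existence of Convergent Algorithms for Dynamic User Equilibrium in Kinematic Wave Networks, with a Strongly Convergent Scheme for Point Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for dynamic user equilibrium (DUE) solvers rest on monotonicity assumptions that can rarely be checked. We ask whether some algorithm converges without them. For Lighthill–Whitham–Richards loading with first-in-first-out diverges, the answer is no. We construct a finite acyclic network with rational data that has exactly one DUE, and we prove that no algorithm generates a sequence converging to it, even weakly. Randomization and iterated limits do not help, because the volume on one path encodes all true sentences of arithmetic. We also show that deciding the existence of a DUE is $\Sigma^1_1$-hard. For point-queue loading the answer is yes: we give one scheme that converges strongly on every network possessing a DUE, with no monotonicity assumption.

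## 1 Introduction

Many equilibrium models in engineering and economics are variational inequalities in a Hilbert space. The least one asks of a numerical method for such a model is that its iterates approach a solution, preferably in norm. This paper studies whether that requirement can be met at all for *dynamic user equilibrium* in traffic networks.

### 1.1 Dynamic user equilibrium

In a DUE, drivers choose routes and departure times so that nobody can lower their own cost. Friesz et al. [8] wrote this condition as a variational inequality over square-integrable departure rates. Its operator, the *delay operator*, is produced by a *dynamic network loading* model. The two standard choices are Vickrey's point queues and the kinematic wave model of Lighthill, Whitham and Richards (LWR).

Convergence theory has advanced by weakening the assumptions on this operator, from strong monotonicity through cocoercivity and pseudo-monotonicity to solvability of the dual inequality; see [11] and [10, Table 1]. Duvocelle, Meier, Staudigl and Vuong [7] proved strong convergence of a forward-backward-forward method for operators that are Lipschitz, weakly continuous and pseudo-monotone, and applied it to LWR networks. Thong et al. [22] added inertia under the same assumptions. Delay operators need not be monotone [19], however, and [22] points out that such hypotheses cannot be verified in practice.

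Several difficulties of the models are known. Equilibria can fail to exist or to be unique [1, Section 11.3]. LWR loading with merges and diverges has a continuity theory [13], but junction flows can behave discontinuously under weak convergence of the turning ratios [3, 4]. In point-queue models, equilibria can have exponentially many phases [5], and decision problems about instantaneous equilibria are NP-hard [9].

None of this rules out a convergent method. Hardness results limit only its speed. Even the non-computability of a solution, as known for Brouwer fixed points [2], excludes only convergence with a computable error bound. This leaves the question underlying the work surveyed above:

*Is there an algorithm, however slow, whose iterates converge to a DUE on every network that has one?*

We answer it for both loading models.

### 1.2 Methodological contribution

Our main result, Theorem 3.1, gives a negative answer for LWR loading, on a single network with a unique equilibrium. We know of no earlier result that excludes convergence for a traffic equilibrium model.

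The proof uses two properties of the first-in-first-out (FIFO) diverge. Drivers bound for a wide exit are delayed by those bound for a narrow exit, but do not delay them in return. This lets a network compose and invert functions exactly. With two narrow exits, the diverge takes the pointwise maximum of two flow rates, an operation that is not weakly continuous. We deduce that the DUE conditions can impose any finite system of equations built from these operations on measurable functions. One step adapts the ergodic parity argument used by Simon [21], Levy [17] and Hellman [15] to construct games without measurable equilibria.

Theorem 4.1 gives a positive answer for point queues. Its proof applies the selection argument of the Jockusch–Soare low basis theorem [16] to balls in a Hilbert space. Thus monotonicity can be dropped entirely when a quantitative form of weak continuity holds, while uniqueness alone does not suffice.

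Section 2 fixes the model. Section 3 states and proves the impossibility results, and Section 4 treats point queues.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. Identities between measurable functions are understood almost everywhere.

A network is a finite directed graph whose links $a$ have capacities $C_a>0$ and free-flow times $\tau_a>0$. Each origin-destination (o/d) pair $w$ has a demand $Q_w>0$, and $Q:=\sum_wQ_w$. The set $\mathcal P_w$ consists of *all* simple paths joining the pair, and $\mathcal P:=\bigcup_w\mathcal P_w$. Departures take place in $[0,1]$. Put $\mathcal H:=L^2([0,1];\mathbb R^{\mathcal P})$ and

$$\Lambda:=\Big\{h\in\mathcal H:\ h\ge0,\ \sum_{p\in\mathcal P_w}\int_0^1h_p=Q_w\ \text{ for all }w\Big\}.$$

Network loading assigns to $h\in\Lambda$ the arrival time $A_p(t,h)$ of a driver who departs on $p$ at time $t$. Given a target time $T_A$ and a penalty function $\rho$, the effective delay is

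$$\Psi_p(t,h):=A_p(t,h)-t+\rho\big(A_p(t,h)-T_A\big).$$

Let $\nu_w(h):=\min_{p\in\mathcal P_w}\operatorname{ess\,inf}_t\Psi_p(t,h)$.

**Definition 2.1.** A profile $h\in\Lambda$ is a *DUE* if $h_p(t)>0$ implies $\Psi_p(t,h)=\nu_w(h)$, for all $w$, all $p\in\mathcal P_w$ and almost all $t$.

Equivalently, $\langle\Psi(h),g-h\rangle\ge0$ for all $g\in\Lambda$ [8].

We use LWR loading with triangular fundamental diagrams, in the link-based form of [10, Section 3], with Daganzo's junction rules [6, 13]. We need it only for the following networks.

**Definition 2.2.** A network is *elementary* if it is acyclic, its data are rational, and:

- (a) every origin has one outgoing and no incoming link, and every destination has one incoming and no outgoing link;
- (b) every other node is a *diverge*, with one incoming link, or a *merge*, with one outgoing link whose capacity is at least the sum of the incoming capacities;
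- (c) $C_a\tau_a>Q$ for every link $a$.

A link stores at least $C_a\tau_a$ vehicles. By (c), no link ever fills up, so its supply is always $C_a$. Let $N^{\rm up}$ and $N^{\rm dn}$ be the cumulative counts at its two ends. The demand of the link at time $t$ is $C_a$ if $N^{\rm dn}(t)<N^{\rm up}(t-\tau_a)$. Otherwise it is the inflow rate at time $t-\tau_a$.

Merges and destinations accept the whole demand. At a diverge, let $\alpha_b$ be the share of the vehicles at the head of $a$ that are bound for link $b$. Then

$$\text{outflow of }a=\min\Big\{\text{demand of }a,\ \min_b\frac{C_b}{\alpha_b}\Big\}.\tag{2.1}$$

Vehicles keep their order on each link. At an origin they wait in a point queue served at the capacity of the first link.

**Lemma 2.3.** *Let $r_a$ be the inflow rate of link $a$, and $r_{ab}$ the part bound for link $b$. A driver entering $a$ at time $t$ leaves it at time*

$$T_a(t)=\tau_a+\max_{s\le t}\Big(s+\int_s^t\omega_a\Big),\qquad \omega_a:=\max\Big\{\frac{r_a}{C_a},\ \max_b\frac{r_{ab}}{C_b}\Big\}.\tag{2.2}$$

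*Proof.* Regard $\alpha_b$ as a function of the vehicle number $n$. Define $W$ by $W(0)=0$ and $W'(n)=\max\{1/C_a,\max_b\alpha_b(n)/C_b\}$. Then $I(t):=W(N^{\rm up}(t))=\int_{-\infty}^t\omega_a$.

The outflow rule says that $O(t):=W(N^{\rm dn}(t))$ is at most $I(t-\tau_a)$, has slope at most one, and has slope one wherever it is strictly smaller than $I(t-\tau_a)$. The unique such function, starting from an empty link, is
$$O(t)=\min_{s\le t-\tau_a}\big(I(s)+t-\tau_a-s\big).$$
The exit time is the least $t'\ge t+\tau_a$ with $O(t')\ge I(t)$, which is (2.2). ∎

By induction along the acyclic graph, (2.2) determines the loading of every $h\in\Lambda$. Since $\int\omega_a\le Q/\min_bC_b$, arrival times have a computable bound that is independent of $h$.

This loading is not weakly continuous. Send flow at rate $2$ towards two exits of capacity $1$. An even split causes no queue. If the flow alternates between the exits, then $\omega_a=2$ however fast it alternates.

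By an *algorithm* we mean a Turing machine that, given $k$, describes an iterate $h^k\in\mathcal H$ whose path volumes $\int_0^1h^k_p$ can be computed to any accuracy. A rational step function on a mesh of the machine's choice is an example. The machine may be tailored to one network, and its running time is unrestricted.

A set is *arithmetical* if it is first-order definable in $(\mathbb N,+,\times)$. A real number is arithmetical if the set of rationals above it is. We use the following classical facts [20, Chapters 14 and 16].

- Computably enumerable relations are arithmetical, as is every set computable from an arithmetical set.
- (Tarski) The set of true sentences of arithmetic is not arithmetical.
- (Kleene) Whether a given computable tree of finite sequences of natural numbers has an infinite branch is a $\Sigma^1_1$-complete problem.

Finally, $Dx:=2x \bmod 1$ is the doubling map. Both $D$ and $D^2$ preserve Lebesgue measure and are ergodic. Let $\sigma=1$ on $[0,\frac12)$ and $\sigma=-1$ on $[\frac12,1]$. Then $\int_0^1\sigma\cdot(g\circ D)=0$ for every integrable $g$.

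## 3 A Network on Which No Algorithm Converges

**Assumption 1.** There is a rational $\beta\in[0,1)$ such that $\rho(x)=-\beta x$ for $x\le0$.

This covers the usual linear penalty for early arrival. With $\beta=0$ it covers the penalty specified in [7]. The penalty for late arrival is arbitrary.

### 3.1 Main Results

**Theorem 3.1.** *There is an elementary network, with at most two paths per o/d pair, that has exactly one DUE $h^*$, and a path $p$ for which $\int_0^1h^*_p$ is not arithmetical. Consequently:*

- *(a) no algorithm generates a sequence converging weakly to $h^*$;*
- *(b) no randomized algorithm does so with positive probability;*
- *(c) $h^*$ is not an iterated weak limit $\lim_{k_1}\cdots\lim_{k_n}h^{k_1,\dots,k_n}$ of profiles generated by an algorithm, for any $n$.*

Part (c) applies, for example, to methods that pass to the limit first in an iteration counter, then in a regularization parameter, and then in a mesh size. Such procedures are the towers of algorithms of Hansen [14].

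The failure is not confined to fine detail. If the network is part of the input, even the route used by an o/d pair cannot be found in the limit.

**Theorem 3.2.**

- *(a) From any sentence $\theta$ of arithmetic one can compute an elementary network with exactly one DUE, together with an o/d pair that has two paths. All drivers of this pair take the first path if $\theta$ is true, and all take the second if $\theta$ is false.*
- *(b) Deciding whether an elementary network has a DUE is $\Sigma^1_1$-hard. In particular, no arithmetical condition on the data is necessary and sufficient for existence.*

### 3.2 Equilibrium Analysis

We first describe a class of equations, and then show that networks can impose them.

An *unknown* is a measurable function $f_k:[0,1]\to[0,4]$, extended by zero. Put
$$\varphi_k(t):=\frac t4+\int_0^tf_k\qquad(t\ge0).$$
For increasing Lipschitz functions $\varphi,\psi$ on $[0,\infty)$ that vanish at $0$, put
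$$(S_s\varphi)(t):=\min\{t,s\}+\varphi\big((t-s)^+\big),\qquad(\varphi\vee\psi)(t):=\int_0^t\max\{\varphi',\psi'\}.$$
A *term* is obtained from $\mathrm{id}$ and the $\varphi_k$ by finitely many operations

$$c\varphi,\qquad\varphi+\psi,\qquad S_s\varphi,\qquad\psi\circ\varphi^{-1},\qquad\psi\circ(\varphi\vee\psi)^{-1},\tag{3.1}$$

with rational $c,s>0$. Every term is an increasing bi-Lipschitz bijection of $[0,\infty)$. Its slopes lie in $[1/M,M]$, where $M$ is computable from the term and independent of the unknowns. Inverses and compositions of terms are terms, and so is
$$\varphi\vee\psi=\big(\psi\circ(\varphi\vee\psi)^{-1}\big)^{-1}\circ\psi.$$

An *expression* is a difference $\varphi'-\psi'$ of derivatives of terms. It is taken to be zero at negative arguments.

**Lemma 3.3.** *Rational constants and unknowns are expressions. Let $e,\tilde e$ be expressions, $\chi$ a term, and $c>0$, $s\ge0$ rational. Then rational linear combinations of $e$ and $\tilde e$ are expressions, and so are*
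$$\max\{e,\tilde e\},\qquad(e\circ\chi)\chi',\qquad t\mapsto e(ct-s).$$

*Proof.* Constants, unknowns and linear combinations are immediate. Write $e=\varphi'-\psi'$ and $\tilde e=\tilde\varphi'-\tilde\psi'$. Then
$$\max\{e,\tilde e\}=\big((\varphi+\tilde\psi)\vee(\tilde\varphi+\psi)\big)'-(\psi+\tilde\psi)',\qquad(e\circ\chi)\chi'=(\varphi\circ\chi)'-(\psi\circ\chi)'.$$
Moreover, $e(\,\cdot-s)=(S_s\varphi)'-(S_s\psi)'$. Combining this with $\chi=c\cdot\mathrm{id}$ gives the last claim. ∎

In particular, rational step functions are expressions. If $|e|\le M$ and an expression $m$ takes values in $\{0,1\}$, then

$$me=\max\{\min\{e,Mm\},-Mm\}\tag{3.2}$$

is an expression. We use this to cut off all expressions outside $[0,1]$. With that convention, the following are expressions:
$$(e\circ D)(t)=e(2t)+e(2t-1),\qquad\sigma(t)(e\circ D)(t)=e(2t)-e(2t-1).$$

It is convenient to design networks in local time. A *schematic network* satisfies Definition 2.2 except for (c), and its $\tau_a$ may be arbitrary rationals. They are zero unless stated otherwise. Its loading is defined by (2.2).

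Links with a specified capacity are called *ramps*. All other links are *wide*. Their capacities are assigned last, in topological order, to be at least $2Q$ and at least the sum of the capacities entering their tail node. By (2.2), a link can have a queue only if a ramp follows it immediately.

A profile is *uniform* if $\sum_{p\in\mathcal P_w}h_p\equiv Q_w$ for every $w$. It is a *route equilibrium* if it is uniform and almost every driver takes a fastest path for their departure time.

**Lemma 3.4.** *Let $G_0,\dots,G_m$ be expressions in $f=(f_0,\dots,f_m)$ that always take values in $[0,4]$. One can compute a schematic network with paths $p_0,\dots,p_m$ such that $h\mapsto(h_{p_0},\dots,h_{p_m})$ is a bijection from its route equilibria onto the solutions of $f=G(f)$.*

*All $\tau_a$ are nonnegative. Every o/d pair has its own origin and destination and at most two paths. Each $p_i$ belongs to a pair with two paths and demand $4$.*

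*Proof.* All profiles in this proof are uniform.

*Step 1: feeders and valves.* Let $\ell\ge1$. A *feeder* is an o/d pair with demand $r\ell$ whose path begins with a wide link and a ramp of capacity $r$. By (2.2), it delivers a stream of constant rate $r$ during $[0,\ell]$. Unless a duration is stated, we provisionally let feeders run forever. Step 4 removes this idealization.

A *valve* is a wide link into which two streams merge, starting at time $0$, and at whose end they separate. The *control* stream has cumulative count $U$ and is bound for a ramp of capacity $C$, where $U'\ge C$. The *passenger* stream has count $V$ and is bound for a wide link.

In the maximum defining $\omega_a$, the entry $U'/C$ is at least one and all other entries are at most one. Hence the exit time is

$$T=U/C,\tag{3.3}$$

whatever the passengers do. If the passengers are instead bound for a second ramp of capacity $C$, then $T=(U\vee V)/C$. In both cases they leave with count $V\circ T^{-1}$. Unless stated otherwise, control vehicles go directly from their ramp to their destinations.

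*Step 2: producing terms.* For each unknown $f_k$, introduce an o/d pair $k$ with demand $4$ and two paths, which separate after its first link. The departure rate on its first path is $f_k$. Together with a feeder of rate $1/4$, this path controls a valve $V_k$ with ramp capacity $1/4$. By (3.3), $V_k$ has exit time $4\varphi_k$.

We claim that for every term $\varphi$ there is a $K_0$ with the following property. For all rational $K\ge K_0$ and $c>0$, a tree-shaped subnetwork outputs a stream with count $c\,\varphi(t/K)$. Its inputs are feeders and passengers leaving those $V_k$ for which $\varphi_k$ occurs in $\varphi$. We argue by induction on the term, with a separate subnetwork for each occurrence of a subterm.

- For $\mathrm{id}$, use a feeder of rate $c/K$. For a multiple, change $c$. For a sum, merge two streams.
- For $S_s\varphi$, send the stream $c\,\varphi(t/K)$ over a link with $\tau_a=Ks$. Merge it with a feeder of rate $c/K$ and duration $Ks\ge1$.
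- For $\psi\circ\varphi^{-1}$, produce $c\,\varphi(t/K_1)$ and $c\,\psi(t/K_1)$ for some $K_1$. Use them as the control and the passengers of a valve with ramp capacity $c/K$. For large $K$ the condition $U'\ge C$ holds, and $T(t)=K\varphi(t/K_1)$. The passengers leave with count $c\,\psi(\varphi^{-1}(t/K))$. Two ramps give the last operation in (3.1) in the same way.
- For $\varphi_k$, send a new feeder of rate $1$ through $V_k$ as passengers. They leave with count $\varphi_k^{-1}(t/4)$. Let them control a private valve with ramp capacity $1/K$, where $K\ge17$. Its exit time is $K\varphi_k^{-1}(t/4)$. A passenger feeder of rate $c/4$ leaves this valve with count $c\,\varphi_k(t/K)$.

This proves the claim.

*Step 3: comparing terms.* Suppose that for every $k$ we are given terms $\chi_k,\psi_k$ in which $\varphi_k$ does not occur. Choose $K_1$ large, and then $K$ large.

After $V_k$, send the first path of pair $k$ as passengers through two further valves, with exit times $K_1t/4$ and $K\chi_k(t/K_1)$. Send the second path as passengers through two valves with exit times $K_1t$ and $K\psi_k(t/K_1)$. Feeders and Step 2 supply the controls. The two paths then merge and end. Their arrival times are

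$$K\chi_k(\varphi_k(t))\qquad\text{and}\qquad K\psi_k(t).\tag{3.4}$$

*Step 4: finite demands and path counts.* The times (3.4), for $t\le1$, have a computable bound $L\ge1$. Give all perpetual feeders the duration $L$. Each exit time satisfies $T_a(t)\ge t$ and depends only on the inflow up to time $t$. Therefore no flow downstream of the feeders changes before time $L$, and (3.4) remains valid.

There are no unintended paths. A feeder starting inside a tree has a unique path to each exit it can reach in that tree. A feeder entering $V_k$ ends either behind the ramp of $V_k$, or behind its private valve, which can be reached from $V_k$ in only one way. The passenger exit of $V_k$ leads only into trees belonging to other pairs, because $\varphi_k$ does not occur in $\chi_k$ or $\psi_k$. From those trees the destination of pair $k$ cannot be reached. So pair $k$ has exactly two paths.

*Step 5: the equations.* Suppose that the first time in (3.4) minus the second equals $K\Delta(t)$, where
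$$\Delta(t)=\int_0^t(f_k-g),\qquad0\le g\le4.$$
In a route equilibrium, $f_k=0$ where $\Delta>0$ and $f_k=4$ where $\Delta<0$. Thus $(\Delta^2)'=2\Delta(f_k-g)\le0$, which gives $\Delta=0$ and $f_k=g$. Conversely, if $f_k=g$, both paths are always fastest.

Now use two pairs $i$ and $i^*$ for each $i\in\{0,\dots,m\}$. For $i^*$, take $\chi_{i^*}=\mathrm{id}$ and $\psi_{i^*}=\varphi_i$. Its equilibrium condition is $f_{i^*}=f_i$.

For $i$, write $f_i-G_i(f)=\chi'-\psi'$, and replace every unknown in the terms $\chi,\psi$ by its starred copy. Take $\chi_i=\chi\circ\varphi_{i^*}^{-1}$ and $\psi_i=\psi$. When the copies agree with the originals,
$$\chi_i(\varphi_i(t))-\psi_i(t)=\int_0^t\big(f_i-G_i(f)\big).$$
The equilibrium condition of pair $i$ is therefore $f_i=G_i(f)$. All remaining departure rates are determined by $f$. ∎

The next lemma restores the choice of departure time.

**Lemma 3.5.** *From a network $\mathcal N$ as in Lemma 3.4 one can compute an elementary network $\mathcal N'$, by prolonging its paths and adding o/d pairs with a single path. The DUE of $\mathcal N'$ are exactly the route equilibria of $\mathcal N$, completed by constant departure rates for the new pairs.*

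*Proof.* We first build a schematic network, in which the cost of a trip is $(1-\beta)A_p(t,h)-t$. Keep the capacities of $\mathcal N$, and let the integer $B\ge3$ bound its arrival times.

*Construction.* Add wide links $R_1,\dots,R_{2B+1}$. Each ends in a diverge with a ramp of capacity $1$ and a wide branch. For each $j$, add an o/d pair with demand $3$, called a *blocker*, that traverses $R_j$ and its ramp.

Let $w$ be an old pair or a blocker. Prolong its paths by a wide link $Z_w$ and a final ramp of capacity $(1-\beta)Q_w$. For every $j$ such that $w$ is not the blocker of $R_j$, add a further o/d pair with demand $Q_w$, called a *loader*. It reaches $R_j$ over a link with $\tau_a=1$, takes the wide branch, and follows a private connecting link to $Z_w$. It shares the final ramp and destination of $w$. Each new pair has one path, and the old pairs gain none.

Under a uniform profile, a blocker departing at time $t$ leaves $R_j$ at time $3t$. The loaders enter $R_j$ during $[1,2]$, when $\omega$ equals a constant $\varepsilon_j\le\frac12$. By (2.2), they leave at constant rates during $[3,3+\varepsilon_j]$. Choose the times $\tau_a$ of the connecting links so that the loaders of $Z_w$ enter it in consecutive intervals, the last of which ends at time $0$.

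*Arrival times under uniform profiles.* While these $n\ge2B$ loaders enter $Z_w$, we have $\omega\ge2$ there, and each contributes $1/(1-\beta)$ to $\int\omega$. A loader departing at $t$ therefore arrives at time $\mathrm{const}+t/(1-\beta)$, so its cost is constant. At time $0$, the exit time of $Z_w$ is
$$c_w=\frac n{1-\beta}-\sum\varepsilon_j\ \ge\ \frac n2\ \ge\ B,$$
where the sum runs over its loaders.

For $p\in\mathcal P_w$, let $a_p(t)\in[0,B]$ be the time of entry into $Z_w$. Let $N(s)$ count the vehicles of $w$ that have entered by time $s$. As $c_w\ge B$, (2.2) gives

$$(1-\beta)A_p(t,h)-t=(1-\beta)c_w+\frac{N(a_p(t))}{Q_w}-t.\tag{3.5}$$

*Route equilibria are DUE.* In a route equilibrium, the drivers departing at $t$ enter $Z_w$ at $a(t):=\min_pa_p(t)$. This function is nondecreasing. It is strictly increasing because link flows are bounded. Hence $N(a(t))=Q_wt$. By (3.5), used paths cost $(1-\beta)c_w$, and no choice costs less.

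*DUE are route equilibria.* In a DUE, the drivers of any pair $w$, loaders included, arrive at time $\mathrm{const}+t/(1-\beta)$. Those departing in an interval of length $\ell$ thus leave a ramp of capacity $(1-\beta)Q_w$ within an interval of length $\ell/(1-\beta)$. There are at most $Q_w\ell$ of them. The total departure rate is therefore at most $Q_w$. Its integral is $Q_w$, so the profile is uniform and (3.5) applies.

For almost every $t$ with $h_p(t)>0$, we now have $N(a_p(t))=Q_wt+\mathrm{const}$, and $N(a_{p'}(t))\ge N(a_p(t))$ for all $p'\in\mathcal P_w$. If $a_{p'}(t)<a_p(t)$, then $N$ takes the value $Q_wt+\mathrm{const}$ on a nondegenerate interval. This is possible for only countably many $t$. So almost every driver takes a fastest path in $\mathcal N$.

*Positive lengths.* Put $\pi=0$ at the origins, and let $\pi$ increase by a large integer from node to node along a topological ordering of the other nodes. Replace the time $\tau_a$ of each link $a=(v,v')$ by $\tau_a+\pi(v')-\pi(v)$. Then Definition 2.2(c) holds. By (2.2), every event at a node $v$ is merely postponed by $\pi(v)$.

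Finally, choose $T_A$ above all possible arrival times. By Assumption 1, $\Psi_p$ differs from the schematic cost by a constant depending only on the o/d pair. The equilibria are unchanged. ∎

We now pass from fixed-point equations to arbitrary constraints.

**Lemma 3.6.** *Given finitely many expressions $E_j$ in $f_1,\dots,f_m$, one can compute an elementary network with paths $p_1,\dots,p_m$ such that $h\mapsto(h_{p_1},\dots,h_{p_m})$ is a bijection from its DUE onto the solutions of the system $E_j=0$. Every o/d pair has at most two paths, and each $p_i$ belongs to a pair with two paths and demand $4$.*

*Proof.* Put $e:=\min\{1,\sum_j|E_j|\}$, and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1,1]$. Add an unknown $f_0=1+z$. Apply Lemmas 3.4 and 3.5 to the trivial equations $f_i=f_i$, for $i\ge1$, and to

$$z=\operatorname{clip}\big(-2\,z\circ D+\sigma\cdot(e\circ D)\big).\tag{3.6}$$

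It suffices to show that (3.6) holds if and only if $z=e=0$. One direction is clear.

Suppose that (3.6) holds, and let $Y:=\{|z|=1\}$. If $Dx\in Y$, then $z(x)=-z(Dx)$, because $|e|\le1$. Hence $D^{-1}Y\subseteq Y$ up to a null set. By ergodicity, $Y$ has measure zero or one.

If it has measure one, then $z=-z\circ D=z\circ D^2$. So $z$ is constant and equal to its negative, which contradicts $|z|=1$. Thus $Y$ is null, and the clipping in (3.6) is inactive. The two summands in (3.6) are orthogonal, so
$$\|z\|^2=4\|z\|^2+\|e\|^2.$$
This forces $z=e=0$. ∎

### 3.3 Encoding Arithmetic

An *oracle counter machine* $\mathcal M$ has finitely many states and counters $c=(c_1,\dots,c_d)\in\mathbb N^d$. In each non-halting state it increments a counter, or branches on whether a counter is zero and decrements it if not, or branches on whether $c_1$ belongs to an oracle $X\subseteq\mathbb N$. It starts in a state $q_0$ with $c=0$. Oracle Turing machines can be translated effectively into such machines by the usual simulation [18]. Define
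$$[\mathcal M]:=\{X\subseteq\mathbb N:\ X\text{ is infinite, and }\mathcal M\text{ never halts with oracle }X\}.$$

The requirement that $X$ be infinite is essential, since without it this set would be compact in $\{0,1\}^{\mathbb N}$.

**Lemma 3.7.** *From $\mathcal M$ one can compute a rational $\gamma>0$ and a finite system $E_j=0$ whose solutions are in bijection with $[\mathcal M]$. Two of its unknowns, $\xi$ and $y$, satisfy*

$$\int_0^1\xi=\gamma\sum_{n\in X}4^{-n},\qquad y\equiv4\cdot\mathbf 1_X(0)\tag{3.7}$$

*in the solution corresponding to $X$.*

*Proof. Step 1: copies of step functions.* Let $\mathsf a(t)=(1+t)/4$ and $\mathsf b(t)=(2+t)/4$. Read words in $\mathsf a,\mathsf b$ as compositions. Let $\mathcal U_j$ be the set of words $\mathsf a^{c_1}\mathsf b\cdots\mathsf a^{c_j}\mathsf b$, with $\mathcal U_0=\{\mathrm{id}\}$. The intervals $u((0,1))$, $u\in\mathcal U_j$, are pairwise disjoint.

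For a rational step function $g:[0,1]\to[0,4]$, define $g^{[j]}(u(t)):=g(t)$ for $u\in\mathcal U_j$, and $g^{[j]}:=0$ elsewhere. For $j\ge1$, this function solves
$$f(t)=f(4t-1)+g^{[j-1]}(4t-2).$$
It is the only solution, because the difference $\delta$ of two solutions satisfies $\int|\delta|=\frac14\int|\delta|$. We may therefore use $g^{[j]}$ in expressions, after adding finitely many unknowns and equations that determine them uniquely.

*Step 2: copies of homeomorphisms.* Let $\lambda$ be an increasing, rational, piecewise linear homeomorphism of $[0,1]$ with slopes in $[\frac14,4]$. Define $\lambda_j(u(t)):=u(\lambda(t))$ for $u\in\mathcal U_j$, and let $\lambda_j$ be the identity elsewhere. This map is bi-Lipschitz, and
$$\lambda_j'=1-1^{[j]}+(\lambda')^{[j]}.$$
Add an unknown $f_k$ with the equation $f_k=\lambda_j'-\frac14$. Then $\varphi_k=\lambda_j$ on $[0,1]$. By Lemma 3.3, $(e\circ\lambda_j)\lambda_j'$ is an expression whenever $e$ is.

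The function $\lambda_j'$ takes finitely many rational values, and the indicator of each value is a continuous piecewise linear function of $\lambda_j'$. Using (3.2), we can divide by $\lambda_j'$ separately on each level set. So $e\circ\lambda_j$ is also available as an expression.

*Step 3: a grid of intervals.* For $c\in\mathbb N^d$ and $x\in(0,1)$, put
$$[c,x]:=\mathsf a^{c_1}\mathsf b\cdots\mathsf a^{c_d}\mathsf b\,\mathsf b(x).$$
For fixed $c$, these points fill an interval of length $4^{-(c_1+\dots+c_d+d+1)}$, which we call a *cell*. Distinct cells are disjoint. Let $\mathbf e_j$ denote the unit vectors of $\mathbb N^d$.

In the following two choices of $\lambda$, we interpolate linearly on the rest of $[0,1]$.

- Take $\lambda=\mathsf a$ on $[\frac14,\frac34]$. Its slopes are $\frac54,\frac14,\frac94$, and $\lambda_{j-1}[c,x]=[c+\mathbf e_j,x]$. Its inverse also has slopes in $[\frac14,4]$, and yields $[c-\mathbf e_j,x]$ when $c_j>0$.
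- For $i\in\{0,1\}$, take $\lambda(\mathsf b(x))=\mathsf b(2x-i)$ for $x\in[\frac i2,\frac{i+1}2]$. The slopes lie in $[\frac23,2]$, and $\lambda_d[c,x]=[c,Dx]$ on the corresponding half of each cell.

The union of the cells has indicator $(\mathbf 1_{\mathsf b((0,1))})^{[d]}$. Within this union, the conditions $x<\frac12$ and $c_j=0$ have indicators $(\mathbf 1_{\mathsf b((0,1/2))})^{[d]}$ and $(\mathbf 1_{\mathsf b((0,1))})^{[j-1]}$.

A condition such as $\xi\in\{0,1\}$ is the equation $\min\{|\xi|,|1-\xi|\}=0$. Case distinctions are expressed by (3.2). Hence all the requirements in the next step form a finite system $E_j=0$.

*Step 4: the system.* Take unknowns $\xi$, $\eta$, $y$, and $v_q$ for each state $q$. Require all of them except $y$ to vanish outside the cells.

First, require
$$\xi\in\{0,1\},\qquad\xi[c,x]=\xi[c,Dx],\qquad\xi[c+\mathbf e_j,x]=\xi[c,x]\quad(j\ge2).$$
By ergodicity, these conditions say exactly that $\xi[c,x]=\mathbf 1_X(c_1)$ for some $X\subseteq\mathbb N$. This gives the first identity in (3.7), with $\gamma=4^{-(d+1)}(4/3)^{d-1}$.

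Second, put $\zeta:=\eta-1$. On the cells, require $|\zeta|=1$ and

$$\zeta[c,x]=\begin{cases}1&\text{if }\xi[c,x]=1,\\ \sigma(x)\,\zeta[c+\mathbf e_1,Dx]&\text{if }\xi[c,x]=0.\end{cases}\tag{3.8}$$

If $X$ is infinite, the unique solution is $\zeta[c,x]=\sigma(x)\sigma(Dx)\cdots\sigma(D^{n-1}x)$, where $n\ge0$ is least with $c_1+n\in X$.

If $X$ is finite, choose $c_1$ above all its elements. Then, for every $n\ge1$,
$$\zeta[c,x]=\sigma(x)\cdots\sigma(D^{n-1}x)\,\zeta[c+n\mathbf e_1,D^nx].$$
On a dyadic interval of length $2^{1-n}$, the first $n-1$ factors are constant, and the product of the last two has integral zero. So $\zeta[c,\cdot]$ integrates to zero over every dyadic interval, which contradicts $|\zeta|=1$. Thus this requirement can be met exactly when $X$ is infinite, and then in only one way.

Third, require $v_q[c,x]=1$ for halting states $q$. For the other states, require
$$v_q[c,x]=\tfrac12\,v_{q'}[c',x],$$
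where $(q',c')$ is the successor of the configuration $(q,c)$ and oracle answers are read from $\xi[c,x]$. These equations have a unique bounded solution. It equals $2^{-n}$ if the machine halts after $n$ steps from $(q,c)$, and $0$ if it never halts. Add the requirement $v_{q_0}[0,x]=0$, which says that $\mathcal M$ never halts with oracle $X$.

Finally, require $y=y\circ D$ on $[0,1]$ and $y[0,x]=4\xi[0,x]$. The unique solution is $y\equiv4\cdot\mathbf 1_X(0)$. ∎

*Proof of Theorem 3.1.* We use the classical implicit definition of arithmetical truth. List computably, without repetition, the sentences $\theta_0,\theta_1,\dots$ built from atomic formulas with $\neg$, $\wedge$ and $\exists$. Infinite sets $X=\{x_0<x_1<\cdots\}$ correspond bijectively to functions $g$ from sentences to $\mathbb N$, through
$$g(\theta_i)=x_i-x_{i-1}-1,\qquad x_{-1}:=-1.$$
Consider the following conditions.

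- For atomic $\theta$, $g(\theta)$ is $1$ if $\theta$ is true, and $0$ otherwise.
- $g(\neg\theta)$ is $1$ if $g(\theta)=0$, and $0$ otherwise.
- $g(\theta\wedge\theta')$ is $1$ if $g(\theta)$ and $g(\theta')$ are positive, and $0$ otherwise.
- If $g(\exists x\,\theta)=0$, then $g(\theta(m))=0$ for all $m$.
- If $g(\exists x\,\theta)=n+1$, then $g(\theta(n))>0$, and $g(\theta(m))=0$ for all $m<n$.

By induction on the number of connectives and quantifiers, exactly one $g$ satisfies them, and $g(\theta)>0$ if and only if $\theta$ is true. Any violation can be detected from finitely many values of $g$. Let $\mathcal M$ search for a violation and halt when it finds one. Then $[\mathcal M]$ has a single element $X$, which is not arithmetical by Tarski's theorem.

Lemmas 3.6 and 3.7 give a network with a unique DUE $h^*$ and a path $p$ with
$$s:=\int_0^1h_p^*=\gamma\sum_{n\in X}4^{-n}.$$
The set $X$ is computable from $s$, one element at a time, because $\sum_{m>n}4^{-m}=4^{-n}/3$. Hence $s$ is not arithmetical.

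If $h^k\rightharpoonup h^*$, then $s_k:=\int_0^1h^k_p$ converges to $s$. For rational $q$, with $q'$ ranging over the rationals,

$$s<q\iff\exists q'<q\ \ \exists K\ \ \forall k\ge K:\ s_k<q'.\tag{3.9}$$

For an algorithm, the relation $s_k<q'$ is computably enumerable. So $s$ would be arithmetical, which proves (a). Applying (3.9) once for each limit proves (c).

For (b), let $s_k$ be a rational approximation of $\int_0^1h^k_p$ within $1/k$, computed from random bits. Suppose that $s_k\to s$ with positive probability. By the Lebesgue density theorem, this probability exceeds $\frac12$ after conditioning on some finite string of initial bits. Then (3.9) remains true when its last inequality is replaced by the statement that $s_k$ is output and is less than $q'$ with conditional probability greater than $\frac12$. This relation is again computably enumerable, and we reach the same contradiction. ∎

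*Proof of Theorem 3.2.* For (a), repeat the preceding construction with $\theta_0=\neg\theta$. Then $0\in X$ if and only if $g(\neg\theta)=0$, that is, if and only if $\theta$ is true. By (3.7), the o/d pair belonging to $y$ has the stated property.

For (b), take a computable tree. Let $\mathcal M$ halt when it finds an initial segment of $(x_i-x_{i-1}-1)_{i\ge0}$ outside the tree. The resulting network has a DUE if and only if the tree has an infinite branch. Kleene's theorem completes the proof. ∎

## 4 A Strongly Convergent Scheme for Point-Queue Networks

### 4.1 Algorithmic Setting

For $h\in\mathcal H$, let $|h|_*:=\max_{p}\max_{t}\big|\int_0^th_p\big|$. In this section the network may contain cycles, and the loading model is subject only to the following condition.

**Assumption 2.** The penalty $\rho:\mathbb R\to\mathbb R$ is locally Lipschitz, and each $A_p(\cdot,h)$ is finite and nondecreasing. For every $R$ there are $C>0$ and $\kappa\in(0,1]$ such that
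$$|A_p(t,h)-A_p(t,g)|\le C\,|h-g|_*^\kappa$$
for all $p$, all $t$, and all $h,g\in\Lambda$ of norm at most $R$.

Lemma 4.2 verifies the conditions on $A_p$ for point queues. The algorithm does not need to know $C$ or $\kappa$.

The gap function
$$\Gamma(h):=\langle\Psi(h),h\rangle-\sum_wQ_w\nu_w(h)$$
is nonnegative on $\Lambda$ and vanishes exactly at the DUE.

Let $\Lambda_k\subset\Lambda$ be the finite set of profiles that are constant on the dyadic intervals of length $2^{-k}$ and take values in $2^{-k}Q_w\mathbb N$ on the paths of $w$. List as $B_1,B_2,\dots$ all closed balls in $\mathcal H$ whose center $c_n$ is a dyadic step function with rational values and whose radius $\varrho_n>0$ is rational.

**Algorithm 1.** For $k=1,2,\dots$:

1. Evaluate $\Gamma$ on $\Lambda_k$ with error at most $1/(2k)$. Let $Y$ be the set of profiles whose computed gap is at most $1/k$.
2. For $n=1,\dots,k$, form $Y':=\{y\in Y:\|y-c_n\|\le\varrho_n+1/k\}$. If $Y'\neq\varnothing$, replace $Y$ by $Y'$.
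3. Output any $h^k\in Y$, or any $h^k\in\Lambda_k$ if $Y$ is empty.

**Theorem 4.1.** *Under Assumption 2, if a DUE exists, the sequence generated by Algorithm 1 converges strongly to a DUE. In particular, this holds on every point-queue network with a locally Lipschitz penalty.*

The scheme is an exhaustive search and is not meant as a practical solver. For point queues with rational data and a rational piecewise linear penalty, every step can be carried out in exact arithmetic.

### 4.2 Convergence Analysis

In the point-queue model, links accept any inflow and exit times are given by (2.2) with $\omega_a=r_a/C_a$. Continuity of this loading is known [12]. We need a quantitative version.

**Lemma 4.2.** *Point-queue loading satisfies the conditions on $A_p$ in Assumption 2.*

*Proof.* Monotonicity in $t$ is clear from (2.2). Let $F_{a,p}$ be the cumulative inflow of path $p$ into link $a$, and $F_a:=\sum_pF_{a,p}$. The cumulative outflow is
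$$O_a(t)=\min_{s\le t-\tau_a}\big(F_a(s)+C_a(t-\tau_a-s)\big).$$
The part belonging to $p$ is $F_{a,p}(s)$, where $s\le t-\tau_a$ solves $F_a(s)=O_a(t)$.

Suppose that all the $F_{a,p}$ for $h$ and $g$ differ by at most $\delta$ up to some time. For a further period of length $\min_a\tau_a$, the $O_a$ differ by at most $|\mathcal P|\delta$. The corresponding entry times $s,\tilde s$ satisfy
$$|F_{a,p}(s)-F_{a,p}(\tilde s)|\le|F_a(s)-F_a(\tilde s)|\le2|\mathcal P|\delta.$$
So the path outflows differ by at most $(2|\mathcal P|+1)\delta$ during that period.

All vehicles arrive by a time independent of the profile. After finitely many such steps, we conclude that all $F_a$, and hence all $T_a$, differ uniformly by $O(|h-g|_*)$.

For $t\le t'$ we have
$$0\le T_a(t')-T_a(t)\le t'-t+\big(F_a(t')-F_a(t)\big)/C_a.$$
Outflows of links are bounded by their capacities, and departure rates have $L^2$ norm at most $R$. Thus $T_a$ is $\frac12$-Hölder on bounded intervals, with a constant depending only on $R$ and the network. Composing the exit times along a path proves the estimate. ∎

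**Lemma 4.3.** *Let Assumption 2 hold.*

- *(a) If $y^k\in\Lambda$ converges weakly to $h$ and $\Gamma(y^k)\to0$, then $h$ is a DUE.*
- *(b) For every DUE $h$ there are $y^k\in\Lambda_k$ with $\Gamma(y^k)\le1/(2k)$ for large $k$. Moreover, for each $n$ with $h\in B_n$, we have $\|y^k-c_n\|\le\varrho_n+1/k$ for large $k$.*

*Proof.* For $h,y\in\Lambda$,
$$|\Gamma(y)-\Gamma(h)|\le2Q\,\|\Psi(y)-\Psi(h)\|_\infty+|\langle\Psi(h),y-h\rangle|.$$
Each $\Psi_p(\cdot,h)$ has bounded variation. Integration by parts therefore bounds the last summand by a constant times $|y-h|_*$. For fixed $h$ and bounded $y$, it follows that

$$|\Gamma(y)-\Gamma(h)|=O\big(|y-h|_*^\kappa\big).\tag{4.1}$$

Weakly convergent sequences are bounded and converge in $|\cdot|_*$, and $\Lambda$ is weakly closed. This proves (a).

For (b), let $\Pi_k$ average over the dyadic intervals of length $2^{-k}$. Round the values of $\Pi_kh$ up or down to the prescribed grid, preserving the total of each o/d pair. This gives $y^k\in\Lambda_k$ with $\|y^k-\Pi_kh\|=O(2^{-k})$. By Cauchy–Schwarz, $|\Pi_kh-h|_*\le2^{-k/2}\|h\|$. Hence (4.1) yields $\Gamma(y^k)=O(2^{-\kappa k/2})$.

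If $h\in B_n$, then $\Pi_kc_n=c_n$ for large $k$. Since $\Pi_k$ is nonexpansive, $\|y^k-c_n\|\le\varrho_n+O(2^{-k})$. ∎

*Proof of Theorem 4.1.* Let $\Omega_0\neq\varnothing$ be the set of DUE. Call $n\ge1$ *accepted* if $\Omega_{n-1}\cap B_n\ne\varnothing$. In that case put $\Omega_n:=\Omega_{n-1}\cap B_n$, and otherwise put $\Omega_n:=\Omega_{n-1}$.

Some index is accepted. From then on, the sets $\Omega_n$ are nonempty, nested and, by Lemma 4.3(a), weakly compact. Choose $h^*\in\bigcap_n\Omega_n$. Every $n$ with $h^*\in B_n$ is accepted.

We claim that for each $n$ and all large $k$, the set $Y$ is nonempty, and Step 2 finds $Y'\ne\varnothing$ at exactly the accepted indices among $1,\dots,n$. For $n=0$ this follows from Lemma 4.3(b). Assume the claim for $n-1$.

**Case 1:** $n$ is accepted. Apply Lemma 4.3(b) to a point of $\Omega_n$. For large $k$, the profile $y^k$ passes Step 1 and the tests at all accepted indices up to $n$. So $Y'\neq\varnothing$ at index $n$.

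**Case 2:** $n$ is not accepted. Suppose that $Y'\ne\varnothing$ at index $n$ for infinitely many $k$, and choose a point from each such set. These points form a bounded sequence, so a subsequence converges weakly. By Lemma 4.3(a), its limit is a DUE. By weak lower semicontinuity of the norm, the limit lies in $B_n$ and in all earlier accepted balls. This contradicts $\Omega_{n-1}\cap B_n=\varnothing$.

The claim follows. For every ball $B_n$ containing $h^*$, it gives
$$\limsup_{k\to\infty}\|h^k-h^*\|\le2\varrho_n.$$
There are such balls of arbitrarily small radius, so $h^k\to h^*$ in norm. The assertion for point queues follows from Lemma 4.2. ∎

## 5 Conclusions and Perspectives

Whether DUE can be approximated by a convergent algorithm depends on the loading model. With point queues, strong convergence is attainable whenever an equilibrium exists. With LWR loading and FIFO diverges, even weak convergence to a unique equilibrium can be impossible. Every convergence theorem for the latter model must therefore exclude some finite acyclic networks with a unique DUE, whichever algorithm it concerns.

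Our networks are large and their data are exactly tuned. The results concern convergence to exact equilibria, and they do not exclude the computation of profiles with a small gap. It remains open whether the obstruction persists under generic perturbations of the data or for strictly concave fundamental diagrams. It would also be useful to know whether the buffered junctions of [3] satisfy Assumption 2. If so, they would provide a kinematic wave model to which Theorem 4.1 applies.
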